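# Distribution-Free Testing of Linear-Invariant Tensor Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the testing of $k$-dimensional arrays (tensors) over an arbitrary field, when distance is measured by an unknown distribution on the entries. Halevy and Kushilevitz showed how to make a uniform-distribution tester distribution-free when the property has a self-corrector. Rank conditions on tensors have no self-correctors. We nevertheless determine the one-sided testability of all properties that are preserved by linear maps on the $k$ axes:

- Such a property has a constant-query tester under the uniform distribution, for even one $\epsilon<1$, if and only if it has a distribution-free tester with $O(1/\epsilon)$ queries. This happens exactly when it is determined by restrictions of bounded size.
- These conditions hold for every such property over a finite field, for every Zariski-closed one, and for bounded tensor rank, slice rank and partition rank over every field.

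The dependence on $\epsilon$ is optimal. The same method proves a conjecture of Karam: over every field, these ranks are witnessed exactly by subtensors of bounded size.

## 1 Introduction

A *property tester* inspects a few values of a function and decides whether the function has a given property or is $\epsilon$-far from having it [21, 33]. Usually "far" refers to the uniform distribution on the domain. Goldreich, Goldwasser and Ron [21] also defined a *distribution-free* model, patterned on PAC learning, in which distance is measured by an arbitrary distribution $D$. The tester does not know $D$. It can sample from $D$, and it can query the function anywhere.

Halevy and Kushilevitz [23] gave the first testers in this model that do not come from learning algorithms. They also proved a transfer theorem: a property that is testable under the uniform distribution and has a *self-corrector* is testable under an unknown distribution. Some extra hypothesis is needed, because basic graph properties are testable in the first sense and not in the second [21]. However, self-correction forces distinct members of the property to be far apart, so the theorem applies only to codes. This leaves the question of what else makes the transfer possible. We begin with the earlier work that bears on it.

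*Distribution-free testing.* The known positive results mostly concern individual classes, such as low-degree polynomials [23], juntas [10, 29] and real linear functions [19]. Monotonicity [24], conjunctions [14] and halfspaces [13] are all much harder than under the uniform distribution; see [12] for a recent overview. Gishboliner and Shapira [20] characterized the graph properties that are one-sided testable under an unknown distribution on *vertices*. There the induced distribution on the adjacency matrix is a product distribution. Here the distribution on entries is arbitrary.

*Testing matrices and tensors.* Under the uniform distribution, matrix rank at most $r$ is testable with $\tilde O(r^2/\epsilon)$ queries [3, 28]. In higher order there are many notions of rank, including tensor rank, border rank, asymptotic rank, slice rank, partition rank, analytic rank and subrank. None of them increases when a linear map is applied along an axis. We call a property *linear-invariant* if it is preserved by all such maps, invertible or not.

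Over a finite field, these properties are testable on $[n]^k$ under the uniform distribution, by the general theorems on hereditary hypergraph properties [2, 32]. Those theorems give no polynomial dependence on $1/\epsilon$, and they cover neither infinite fields nor unknown distributions. For affine-invariant properties of functions on $\mathbb F_p^n$, a local characterization implies uniform testability [5], again by a regularity argument.

*Bounded subtensors.* A linear-invariant property is determined by subtensors of bounded size if it is Zariski-closed or if the field is finite. This follows from work of Draisma [16] and of Blatter, Draisma and Rupniewski [9]. These results inspect *all* bounded subtensors and say nothing about finding a violating one.

Over arbitrary fields, Karam [26] proved that a tensor of sufficiently large slice or partition rank has a bounded subtensor of rank at least $\ell$. See [17, 34] for better bounds in several cases. He conjectured that no loss in rank is needed, even simultaneously for all linear combinations of several tensors [26, Conjecture 3.8].

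### 1.1 Our Contributions

*A transfer theorem without self-correction.* Call a linear-invariant property *local* if membership is determined by the images of the tensor under linear maps to spaces of bounded dimension. We prove that every local property, over every field, has a distribution-free tester that uses $O(1/\epsilon)$ samples and queries (Theorem 3). To our knowledge this is new even for the uniform distribution.

Conversely, a one-sided constant-query uniform tester, for a single value of $\epsilon$, forces locality (Theorem 5). In this family, therefore, uniform testability always implies distribution-free testability, with the optimal dependence on $\epsilon$. The theorem of [23] does not apply here. A linear-invariant property with a nonzero member contains both the zero tensor and every tensor with one nonzero entry, so it has no self-corrector.

*Which properties are local.* In addition to the two cases known from [9, 16], we show that having a decomposition of any bounded form is a local property, with a bound that does not depend on the field (Theorem 4). All the ranks listed above are covered by one of these cases or are local by definition. Karam's conjecture follows (Theorem 6). In Section 6 we show that closure under linear maps cannot be weakened to closure under maps of the indices.

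*The method.* The tester keeps a bounded set $W$ of sampled points. If the subtensor spanned by $W$ satisfies a polynomial identity, differentiating the identity gives a rule that predicts any entry from lower-order slices. For a low-rank matrix, think of the formula that recovers an entry from the rows and columns through a maximal nonsingular minor.

The rule plays the part of a self-corrector, and it is checked on samples from $D$. A counterexample destroys an identity, which can happen only a bounded number of times. If no counterexample appears, we continue recursively with the slices. At the end the input is close to a fixed formula in slices that satisfy no identity. We show that such slices can be mapped linearly onto anything of bounded size. Hence the subtensor already seen exhibits every bounded pattern that the formula can produce.

Several ingredients have precedents. Differentiating an identity of least degree is Draisma's argument [16]; see also [8, 9, 17]. The recursion resembles polynomial regularization [6, 22], and the use of counterexamples follows Angluin [1]. Universality of high-rank forms is known over finite and algebraically closed fields [7, 27], and related results over infinite fields appear in [11]. What we add is a way to carry out the whole decomposition with a bounded number of queries per sample, under any distribution and over any field.

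The constant in $O(1/\epsilon)$ comes from a nested recursion and is enormous. We make no attempt to optimize it.

## 2 Definitions

Throughout, $k\ge2$ is fixed and $F$ is a field. A *tensor* is a function $T:X\to F$, where $X=X_1\times\dots\times X_k$ is a product of finite nonempty sets. The numbers $|X_i|$ are its *sides*. A *property* is a nonempty class of tensors, of arbitrary sides.

**Definition 1.** For a distribution $D$ on $X$, let $dist_D(T,T')=\Pr_{x\sim D}\{T(x)\ne T'(x)\}$. The tensor $T$ is *$(\epsilon,D)$-far* from $\mathcal P$ if $dist_D(T,T')\ge\epsilon$ for every $T'\in\mathcal P$ with domain $X$.

**Definition 2.** A *distribution-free tester* for $\mathcal P$ receives $X$ and $0<\epsilon\le1$. It may query $T$ and draw independent samples from $D$. It must accept with probability 1 if $T\in\mathcal P$, and reject with probability at least $2/3$ if $T$ is $(\epsilon,D)$-far from $\mathcal P$. A *uniform tester* has to work only when $D$ is uniform. The *complexity* of a tester is its maximum total number of queries and samples.

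As in [23], testers have one-sided error. A query returns a field element, and computation is not charged.

**Definition 3.** Given matrices $A=(A_1,\dots,A_k)$ with $A_i\in F^{X_i'\times X_i}$, define a tensor on $X_1'\times\dots\times X_k'$ by
$$(AT)(a)=\sum_{x\in X}T(x)\prod_{i=1}^kA_i(a_i,x_i).$$
We call $AT$ a *restriction* of $T$. The set of restrictions with domain $[N]^k$ is denoted by $\mathrm{Res}_N(T)$.

Restrictions compose. Relabeling indices, padding with zeros and passing to a subtensor are all restrictions. In particular, every restriction of $T$ with sides at most $N$ is a restriction of a member of $\mathrm{Res}_N(T)$.

For a nonempty set $W\subseteq X$, let $W_i$ be the set of its $i$-th coordinates and let $\langle W\rangle=W_1\times\dots\times W_k$. We write $T[W]$ for the subtensor on $\langle W\rangle$. For $I\subseteq[k]$ we put $X_I=\prod_{i\in I}X_i$, $W_I=\prod_{i\in I}W_i$ and $x_I=(x_i)_{i\in I}$.

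**Definition 4.** A property $\mathcal P$ is *linear-invariant* if it is closed under restrictions. Such a property is *$N$-local* if $\mathrm{Res}_N(T)\subseteq\mathcal P$ implies $T\in\mathcal P$. It is *local* if it is $N$-local for some $N$.

Let $\mathcal R$ be a nonempty family of partitions of $[k]$. The *$\mathcal R$-rank* of $T$ is the least $r$ such that $T$ is a sum of $r$ products $\prod_{I\in\pi}f_I(x_I)$ with $\pi\in\mathcal R$ [26]. The partition into singletons gives *tensor rank*. The partitions into a singleton and its complement give *slice rank*. All partitions into two parts give *partition rank*.

## 3 Distribution-Free Decomposition of Tensors

### 3.1 Preliminaries

*Systems.* The recursion handles several tensors of different orders at once. A *system* on $X$ is a list $Y=(Y_1,\dots,Y_s)$ of functions $Y_c:X_{I_c}\to F$, where $s\geq 0$ and $\emptyset\ne I_c\subseteq[k]$. We call $I_c$ the *type* of the component $Y_c$, and $(I_1,\dots,I_s)$ the *shape* of $Y$. For $x\in X$ put $Y(x)=(Y_c(x_{I_c}))_{c\le s}$. A query to a system returns this vector.

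The restriction $AY$ is defined componentwise, with the matrices $A_i$, $i\in I_c$, acting on $Y_c$. Equivalently, $Y_c$ is a multilinear form, and $(AY)_c(a)$ is its value on the rows $A_i(a_i,\cdot)$, $i\in I_c$. The notations $\mathrm{Res}_N(Y)$ and $Y[W]$ carry over.

A *slice of $Y$ through $W$* is a function $x_B\mapsto Y_c(x_B,w)$, where $\emptyset\ne B\subseteq I_c$ and $w\in W_{I_c\setminus B}$. Its type is $B$. There are at most $s(|W|+1)^k$ slices, counted by their labels $(c,B,w)$. They include the components themselves.

*Formulas.* An *expression of type $I$* is an $F$-linear combination of products $\prod_{c\in C}Y_c(x_{I_c})$ in which the sets $I_c$, $c\in C$, partition $I$. A *formula* $\Phi$ with $s$ *inputs* is a list of expressions in $Y_1,\dots,Y_s$. It maps systems of one shape to systems of another, on any domain. Formulas compose. They act pointwise, in that $\Phi(Y)(x)$ depends only on $Y(x)$. Since the factors of each product use disjoint axes,
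$$A\,\Phi(Y)=\Phi(AY).\tag{1}$$

*Identities.* Fix $d\ge1$, and consider the polynomials over $F$ of degree at most $d$ in variables $z_{c,a}$, where $c\le s$ and $a\in[d]^{I_c}$. They form a space of dimension at most $\rho(s,d)=\binom{sd^k+d}{d}$.

Let $\mathbf A=(\mathbf A_1,\dots,\mathbf A_k)$ consist of $[d]\times X_i$ matrices whose entries are distinct indeterminates. A polynomial $g$ as above is an *identity* of $Y$ if $g(\mathbf AY)$ is the zero element of $F[\mathbf A]$. In that case $g(AY)=0$ for matrices $A$ over any commutative $F$-algebra.

The identities form a vector space $J_d(Y)$. They pass to restrictions, so
$$\langle W\rangle\subseteq\langle W'\rangle\quad\Longrightarrow\quad J_d(Y[W'])\subseteq J_d(Y[W]).\tag{2}$$

**Definition 5.** A system $Y$ is *$d$-generic* if $J_d(Y)=0$. It is *$N$-universal* if $\mathrm{Res}_N(Y)$ contains every system of the same shape on $[N]^k$.

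A $d$-generic system is also $d'$-generic for $d'\le d$.

We use two known facts about partition rank. The first is due to Naslund [31]: over any field, a diagonal tensor of order at least 2 with $N$ nonzero entries has partition rank $N$. Restrictions do not increase partition rank, so we get the following.

**Observation 1.** If $Y$ is $N$-universal, then every nontrivial linear combination of its components of type $I$ is nonzero. If $|I|\ge2$, it has partition rank at least $N$.

The second fact is needed only for small finite fields.

**Theorem 1 ([25, 30]).** *Let $F$ be a finite field with a nontrivial additive character $\chi$. For every $j\ge2$ and $\delta>0$ there is an $r$ such that every $j$-linear form $L$ over $F$ with $\mathbb E_u\,\chi(L(u_1,\dots,u_j))\ge\delta$ has partition rank at most $r$.*

### 3.2 From an identity to a correction rule

**Lemma 1.** *Let $Y$ be a system on $X$, and suppose that $J_d(Y[W])\ne0$. From $Y[W]$ alone one can determine a component $Y_{c^*}$, of type $I$ say, and a formula $\Psi$, with the following property. Let $Y'$ be obtained from $Y$ by deleting $Y_{c^*}$ and appending all slices of $Y$ through $W$ whose type is a proper subset of $I$. Then, for every $x\in X$,*
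$$J_d(Y[W\cup\{x\}])=J_d(Y[W])\quad\Longrightarrow\quad\Psi(Y')(x)=Y(x).$$

*Proof.* Let $g$ be a nonzero member of $J_d(Y[W])$ of least degree. It is not constant. Let $\mathbf A_i$ be $[d]\times W_i$ matrices of indeterminates, and put $S=\mathbf A\,Y[W]$, so that $g(S)=0$.

We first show that some partial derivative of $g$ is a nonzero polynomial. Otherwise $F$ has characteristic $p>0$ and every exponent in $g$ is divisible by $p$. Expanding the coefficients in a basis $\{\beta\}$ of $F$ over its subfield of $p$-th powers gives $g=\sum_\beta\beta g_\beta^p$. Each polynomial $g_\beta(S)^p$ has its coefficients in that subfield, so $g(S)=0$ forces $g_\beta(S)=0$ for all $\beta$. A nonzero $g_\beta$ is then an identity of smaller degree, a contradiction.

Among the variables with a nonzero partial derivative, choose $z_{c^*,a}$ so that $I=I_{c^*}$ is maximal under inclusion. For each $c$ with $I_c=I$, put
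$$h_c=\frac{\partial g}{\partial z_{c,a}}(S)\in F[\mathbf A].$$
By the minimality of the degree, $h_{c^*}\ne0$.

Now let $x$ satisfy the hypothesis, so that $g$ is an identity of $Y[W\cup\{x\}]$. We work over the ring $F[\mathbf A][t_i:i\in I]/(t_i^2:i\in I)$. It is free over $F[\mathbf A]$, with basis $t^B=\prod_{i\in B}t_i$ for $B\subseteq I$.

For each $i$ with $x_i\notin W_i$, give $\mathbf A_i$ a zero column indexed by $x_i$. Then, for each $i\in I$, add $t_i$ to the entry in position $(a_i,x_i)$. Let $S'$ be the restriction of $Y[W\cup\{x\}]$ by the resulting matrices. Then $g(S')=0$. By multilinearity, the differences $\delta_{c,b}=S'_c(b)-S_c(b)$ are
$$\delta_{c,b}=\sum_B t^B\sum_{w\in W_{I_c\setminus B}}Y_c(x_B,w)\prod_{i\in I_c\setminus B}\mathbf A_i(b_i,w_i),\tag{3}$$
where $B$ ranges over the nonempty subsets of $I\cap I_c$ with $b_B=a_B$.

Expand $g(S+\delta)$ in powers of $\delta$, and take the coefficient of $t^I$.

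- A linear term $\frac{\partial g}{\partial z_{c,b}}(S)\,\delta_{c,b}$ contributes only if $I\subseteq I_c$ and $b_I=a$. By the maximality of $I$, the derivative vanishes unless $I_c=I$. So the linear terms contribute $\sum_{c:I_c=I}h_cY_c(x_I)$.
- In a product of two or more differences, the sets $B$ chosen from (3) must partition $I$, because $t_i^2=0$. Each of them is then a proper subset of $I$.

We obtain
$$\sum_{c:I_c=I}h_c\,Y_c(x_I)+\Theta(x_I)=0.$$
Here $\Theta$ is a linear combination of products of slices whose types are proper subsets of $I$ and partition $I$. Its coefficients lie in $F[\mathbf A]$. Like the $h_c$, they depend only on $Y[W]$ and not on $x$.

Fix a monomial in $\mathbf A$ that occurs in $h_{c^*}$, and take its coefficient in this equation. The result is a relation over $F$ in which $Y_{c^*}(x_I)$ has a nonzero coefficient. Solving for it gives an expression of type $I$ in $Y'$. Let $\Psi$ use this expression for component $c^*$ and copy the other components of $Y$. □

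### 3.3 The decomposition algorithm

The algorithm has two parameters, a function $d(\cdot)$ and a sample size $M$. On input a system $T$, it draws one point $x^0$ from $D$ and calls $Decompose(T,\{x^0\})$.

> **$Decompose(Y,W)$**
>
> Let $s$ be the number of components of $Y$, and let $d=d(s)$. Repeat the following *round*:
>
> 1. If $J_d(Y[W])=0$, **return** $(W,Y,\mathrm{id})$.
> 2. Obtain $Y'$ and $\Psi$ from Lemma 1. For the rest of this round, call $x$ *bad* if $\Psi(Y')(x)\ne Y(x)$.
> 3. Draw $M$ points from $D$. If any is bad, add one bad point to $W$ and start the next round.
> 4. Set $(W,Z,\Phi)\leftarrow Decompose(Y',W)$.
> 5. If no point of $\langle W\rangle$ is bad, **return** $(W,Z,\Psi\circ\Phi)$.

Step 5 is needed because the recursive call may enlarge $W$. The new box $\langle W\rangle$ can contain bad points that have probability zero under $D$. When it does, the round ends and the enlarged $W$ is kept.

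**Theorem 2.** *For every $m$ and every positive integer function $N(\cdot)$ there is a constant $C$, depending only on $k$, $m$ and $N(\cdot)$, such that the following holds over every field. Let $T$ be a system with at most $m$ components. With suitable parameters, the algorithm has complexity at most $C/\epsilon$. It outputs a set $W$ of at most $C$ sampled points, a system $Z$ of $s\le C$ slices of $T$ through $W$, and a formula $\Phi$, such that:*

1. *$Z[W]$ is $N(s)$-universal.*
2. *$\Phi(Z[W])=T[W]$.*
3. *With probability at least $2/3$, $\Pr_{x\sim D}\{\Phi(Z)(x)\ne T(x)\}<\epsilon$.*

The first item rests on the following lemma.

**Lemma 2.** *For all $s$ and $N$ there is a $d=d(k,s,N)$ such that, over every field, every $d$-generic system with $s$ components is $N$-universal. Moreover, over every field, each shape with $s$ components has an $N$-universal system on $[d]^k$.*

*Proof.* There are finitely many shapes with $s$ components, so fix one.

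*A sufficient condition.* For $i=1,\dots,k$ in turn, define
$$\Gamma_i=\Big\{(c,b):\ \max I_c=i,\ \ b\in\prod_{j\in I_c\setminus\{i\}}[n_j]\Big\},\qquad n_i=|\Gamma_i|+N.$$
Call a system $U$ on $[n_1]\times\dots\times[n_k]$ *nondegenerate* if, for each $i$, the linear forms $U_c(b,\cdot)$ on $F^{n_i}$, $(c,b)\in\Gamma_i$, are linearly independent. We claim that such a $U$ is $N$-universal.

Let $S$ be a target system on $[N]^k$. For $i=1,\dots,k$ we choose linearly independent vectors $v_{i,1},\dots,v_{i,N}\in F^{n_i}$ such that
$$U_c\big((v_{j,a_j})_{j\in I_c}\big)=S_c(a)\qquad\text{whenever }\max I_c=i,\ a\in[N]^{I_c}.$$
Suppose that the vectors for $j<i$ have been chosen. For each $c$ with $\max I_c=i$, the tensors $\bigotimes_{j\in I_c\setminus\{i\}}v_{j,a_j}$ are linearly independent. By nondegeneracy, the linear forms $U_c((v_{j,a_j})_{j\in I_c\setminus\{i\}},\cdot)$, taken over all these $c$ and all $(a_j)$, are linearly independent too. There are at most $|\Gamma_i|$ of them.

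The conditions on $v_{i,l}$ prescribe the values of these forms. They therefore define a nonempty affine subspace of dimension at least $N$. It is not contained in the span of $v_{i,1},\dots,v_{i,l-1}$, so a suitable $v_{i,l}$ exists. This proves the claim.

Put $d_0(N)=\sum_in_i$. Nondegenerate systems exist over every field: take the forms to be distinct coordinate functions. Padding one with zeros proves the last statement of the lemma, for any $d\ge d_0(N)$.

*Large fields.* Let $G$ be the product over $i$ of the determinants of the square matrices $(z_{c,(b,l)})$, with rows $(c,b)\in\Gamma_i$ and columns $l\le|\Gamma_i|$. The entries are distinct variables, so $G\ne0$. Its degree and all its indices are at most $d_0(N)$.

If $Y$ is $d_0(N)$-generic, then $G(\mathbf AY)$ is a nonzero polynomial of degree at most $kd_0(N)$. It has a non-root $A$ over every field $K\supseteq F$ with $|K|>kd_0(N)$. The first $n_i$ rows of each $A_i$ give a nondegenerate restriction of $Y$. Thus $Y$ is $N$-universal *over every such $K$*. This proves the lemma when $|F|>kd_0(N)$.

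*Small fields.* Finitely many finite fields remain. Let $F$ be one of them, and suppose that $Y$ is not $N$-universal. Put $\nu=sN^k$. For uniformly random $[N]\times X_i$ matrices $A_i$, the system $AY$ misses some value in a vector space of dimension at most $\nu$. By Fourier inversion, there is a nonzero functional $\Lambda(S)=\sum_{c,b}\lambda_{c,b}S_c(b)$ with
$$|\mathbb E_A\,\chi(\Lambda(AY))|\ge|F|^{-\nu}.$$

Choose a coefficient $\lambda_{c^*,a}\ne0$ with $I=I_{c^*}$ maximal, and let $L=\sum_{c:I_c=I}\lambda_{c,a}Y_c$. For $i\in I$, let $u_i$ be row $a_i$ of $A_i$. Fix all other rows so that the displayed bound still holds for the expectation over $u$.

By maximality, $\Lambda(AY)$ equals $L(u)$ plus terms that each omit some $u_i$. Applying Cauchy–Schwarz once for each $i\in I$ removes those terms. With $u'$ an independent copy of $u$, it gives
$$\mathbb E_u\,\chi(L(u))=\mathbb E_{u,u'}\,\chi\big(L((u_i-u_i')_{i\in I})\big)\ge|F|^{-\nu2^k}.$$
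If $|I|=1$, this means that $L=0$. Otherwise, Theorem 1 bounds the partition rank of $L$ by some $r$. Since only finitely many fields are involved, we may take $r$ to depend only on $k$, $s$ and $N$.

If $Y$ were $d_0(r+1)$-generic, it would be $(r+1)$-universal over the algebraic closure of $F$. This contradicts Observation 1, because extending the field does not increase partition rank. Hence $d=\max\{d_0(N),d_0(r+1)\}$ works for all fields. □

*Proof of Theorem 2.* Take $d(s)=d(k,s,N(s))$ from Lemma 2.

*The number of rounds.* Consider a round that starts with the set $W$, ends with the set $W'$, and does not return. Whether it ends in step 3 or in step 5, the box $\langle W'\rangle$ contains a bad point $x$. By Lemma 1 and (2),
$$J_d(Y[W'])\subseteq J_d(Y[W\cup\{x\}])\subsetneq J_d(Y[W]).$$
Since $Y$ and $d$ are fixed within a call, the call has at most $\rho+1$ rounds of its own, where $\rho=\rho(s,d(s))$.

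Define the *profile* of a system as $(s_k,\dots,s_1)$, where $s_j$ counts the components whose type has size $j$. The lexicographic order on profiles is a well-order, and $Y'$ has a smaller profile than $Y$. By induction on this order we define a bound $\tau(\pi,w)$ on the number of rounds, nested calls included, in any call with profile $\pi$ and $|W|\le w$.

Let $s$ be the number of components in $\pi$, and put $w_0=w$. For $j=0,\dots,\rho$, let $b_j$ be the maximum of $\tau(\pi',w_j)$ over the profiles $\pi'<\pi$ with at most $s+s(w_j+1)^k$ components. There are finitely many such profiles, and we set $b_j=0$ if there are none. Put $w_{j+1}=w_j+1+b_j$.

Every round adds at most one point to $W$ outside its nested call. So round $j$ starts with $|W|\le w_j$, and its nested call has at most $b_j$ rounds. We may therefore take $\tau(\pi,w)=\sum_{j=0}^\rho(1+b_j)$.

Let $\tau$ be the maximum of $\tau(\pi,1)$ over profiles with at most $m$ components. It depends only on $k$, $m$ and $N(\cdot)$. In particular it does not depend on $M$, and we set $M=\lceil(\tau/\epsilon)\ln(3\tau)\rceil$.

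*Complexity.* At all times $|W|\le\tau+1$, and the recursion depth is at most $\tau$. Hence all systems that occur have a bounded number of components. Since $W$ only grows, each component is a slice of $T$ through the current $W$. Steps 1, 2 and 5 therefore read $T$ only on $\langle W\rangle$. Deciding whether a sample $x$ is bad reads $T$ only on $\langle W\cup\{x\}\rangle$. The total complexity is $O(\tau M(\tau+2)^k)$, which is at most $C/\epsilon$.

*Items 1 and 2.* The final $Z$ and $W$ were produced in step 1 of some call and passed up unchanged. So $Z[W]$ is $d(s)$-generic, and item 1 follows from Lemma 2.

Suppose that a call returns in step 5. If $\Phi(Z)(x)=Y'(x)$ and $x$ is not bad, then $(\Psi\circ\Phi)(Z)(x)=Y(x)$. By induction, the final formula agrees with $T$ at every point that is not bad in any of the rounds through which the output was passed up. Step 5 guarantees this for all points of $\langle W\rangle$, which proves item 2.

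*Item 3.* In each round, the set of bad points is fixed before the $M$ samples are drawn. If its probability is at least $\epsilon/\tau$, the samples miss it with probability at most $(1-\epsilon/\tau)^M\le1/(3\tau)$. So with probability at least $2/3$, every round that reaches step 4 has a bad set of probability less than $\epsilon/\tau$. The union of these sets has probability less than $\epsilon$, and the final formula agrees with $T$ outside it. □

Taking $D$ uniform and $\epsilon=1/|X|$ gives an exact version with the same constant.

**Corollary 1.** *For every system $T$ with at most $m$ components there are a set $W$ of at most $C$ points, a system $Z$ with $s\le C$ components, and a formula $\Phi$, such that $T=\Phi(Z)$ and $Z[W]$ is $N(s)$-universal.*

## 4 Distribution-Free Testing of Local Properties

Let $\mathcal P$ be $N$-local. The queries of the tester depend on $\mathcal P$ only through $N$.

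> **$Tester_{\mathcal P}(\epsilon)$**
>
> Run the algorithm of Theorem 2 on $T$, with the constant function $N$. Let $W$ be the set it outputs.
>
> If $T[W]\in\mathcal P$, **return PASS**. Otherwise **return FAIL**.

**Theorem 3.** *Over every field and for every $N$-local property $\mathcal P$, this is a distribution-free tester of complexity at most $C(k,N)/\epsilon$.*

*Proof.* If $T\in\mathcal P$, then its restriction $T[W]$ is in $\mathcal P$, and the tester accepts.

For soundness, put $T'=\Phi(Z)$. By (1) and items 1 and 2 of Theorem 2,
$$\mathrm{Res}_N(T')\subseteq\{\Phi(S):S\text{ is a system on }[N]^k\}=\mathrm{Res}_N(T[W]).\tag{4}$$
Whenever the tester accepts, the right-hand side is contained in $\mathcal P$, and locality gives $T'\in\mathcal P$. By item 3, $dist_D(T,T')<\epsilon$ with probability at least $2/3$. If $T$ is $(\epsilon,D)$-far from $\mathcal P$, this event implies $T'\notin\mathcal P$, so the tester rejects. □

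*Remark 1.* An accepting run also repairs the input. It specifies a tensor $T'\in\mathcal P$, any entry of which can be computed with a bounded number of queries to $T$.

*Remark 2.* The theorem gives a polynomial removal lemma under every distribution. Let $T$ be $(\epsilon,D)$-far from $\mathcal P$, take $C$ to be an integer, and let $n=\lceil C/\epsilon\rceil$. With probability at least $2/3$, some $C$ out of $n$ independent samples span a subtensor outside $\mathcal P$. By the union bound, $C$ independent samples span such a subtensor with probability at least $\frac23n^{-C}$.

*Remark 3.* The dependence on $\epsilon$ is optimal whenever some tensor $H$ is not in $\mathcal P$. Let $H$ have $h$ entries, and let $\epsilon\le1/h$. Place $H$ in a random one of $n$ disjoint boxes, with zeros elsewhere. Give each entry of that box probability $\epsilon$, and put the remaining probability on a fixed point outside all the boxes. This input is $(\epsilon,D)$-far from $\mathcal P$. A tester that misses the box sees only zeros and must accept. With complexity $q$ it meets the box with probability at most $q(h\epsilon+1/n)$. Letting $n$ grow gives $q\ge2/(3h\epsilon)$.

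## 5 Characterization of the Testable Properties

### 5.1 Properties that are local

For a formula $\Phi$ whose output is a single tensor, let $\mathrm{Im}\,\Phi$ be the class of all tensors $\Phi(Y)$. Let $\mathrm{Im}_N\Phi$ consist of those with domain $[N]^k$. By (1), $\mathrm{Im}\,\Phi$ is linear-invariant. A property is *Zariski-closed* if, for each $N$, its members on $[N]^k$ are the common zeros of a set of polynomials.

**Theorem 4.** *A linear-invariant property $\mathcal P$ is local in each of the following cases:*

*(a) $F$ is finite.*

*(b) $\mathcal P$ is Zariski-closed.*

*(c) $\mathcal P=\bigcup_\Psi\mathrm{Im}\,\Psi$, for an arbitrary family of formulas $\Psi$ with at most $r$ inputs each.*

*In case (c), $\mathcal P$ is $N$-local for some $N$ that depends only on $k$ and $r$.*

Cases (a) and (b) are known [9, 16], and we include the short derivation from Corollary 1. Case (a) covers analytic rank. Case (b) covers border rank and, by [15], asymptotic rank. Case (c) covers $\mathcal R$-rank at most $\ell$ over every field, with $r=k\ell$. Subrank at most $\ell$ is $(\ell+1)$-local by definition.

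The proof uses the following criterion.

**Lemma 3.** *Let $\mathcal P$ be linear-invariant. Suppose that there is a function $N(\cdot)$ such that, for every formula $\Phi$ with $s$ inputs,*
$$\mathrm{Im}_{N(s)}\Phi\subseteq\mathcal P\quad\Longrightarrow\quad\mathrm{Im}\,\Phi\subseteq\mathcal P.$$
*Then $\mathcal P$ is $C$-local, where $C$ depends only on $k$ and $N(\cdot)$.*

*Proof.* Take $C$ from Corollary 1 with $m=1$, and suppose that $\mathrm{Res}_C(T)\subseteq\mathcal P$. Write $T=\Phi(Z)$ as in that corollary. The sides of $T[W]$ are at most $C$, so $T[W]\in\mathcal P$. By universality and (1), $\mathrm{Im}_{N(s)}\Phi=\mathrm{Res}_{N(s)}(T[W])\subseteq\mathcal P$. Hence $T\in\mathrm{Im}\,\Phi\subseteq\mathcal P$. □

*Proof of Theorem 4.* Over a finite field every property is Zariski-closed, so (a) follows from (b).

For (b), fix an input shape. The formulas with this input shape and a single output tensor form a finite-dimensional vector space. The set $V_N=\{\Phi:\mathrm{Im}_N\Phi\subseteq\mathcal P\}$ is the zero set of the polynomials $\Phi\mapsto g(\Phi(S))$, where $g$ ranges over the equations of $\mathcal P$ and $S$ over the systems on $[N]^k$.

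Padding with zeros shows that $V_1\supseteq V_2\supseteq\cdots$, and that the intersection is $\{\Phi:\mathrm{Im}\,\Phi\subseteq\mathcal P\}$. The chain stabilizes by Hilbert's basis theorem. There are finitely many shapes for each $s$, so Lemma 3 applies.

For (c), fix $s$. Let $C_1$ be the constant of Corollary 1 for $m=s+r$ and the constant function 1. Put $N'=2^{C_1}+1$. By Lemma 2 there is a number $N(s)$, depending only on $k$, $r$ and $s$, such that every shape with $s$ components has an $N'$-universal system on $[N(s)]^k$.

Let $\Phi$ have $s$ inputs, and suppose that $\mathrm{Im}_{N(s)}\Phi\subseteq\mathcal P$. Take an $N'$-universal input $Y$ on $[N(s)]^k$. Then $\Phi(Y)=\Psi(U)$ for some $\Psi$ in the family and some system $U$. Apply Corollary 1 to the joint system $(Y,U)$. This gives a 1-universal system $Z$ with at most $C_1$ components, and formulas $\alpha,\beta$, such that
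$$Y=\alpha(Z),\qquad U=\beta(Z).$$

The formulas $\Phi\circ\alpha$ and $\Psi\circ\beta$ agree on $Z$. By (1) and 1-universality, they agree on all systems on $[1]^k$. Since formulas act pointwise, they agree on all systems on every domain.

Next we show that $\alpha$ is onto, on every domain. For each type $I$, the outputs of $\alpha$ of type $I$ have the form
$$L_I\cdot(\text{inputs of type }I)+(\text{combinations of products of inputs of smaller types}),$$
where $L_I$ is a matrix over $F$. Suppose that the rows of $L_I$ were dependent. Then a nontrivial combination of the components of $Y$ of type $I$ would be a sum of at most $2^{C_1}$ products, each with at least two factors. It would be zero if $|I|=1$, and would have partition rank less than $N'$ otherwise. Both possibilities contradict Observation 1.

So every $L_I$ has full row rank. Given any system $\tilde Y$ of the shape of $Y$, we can now solve $\alpha(\tilde Z)=\tilde Y$ type by type, in order of increasing $|I|$. Then
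$$\Phi(\tilde Y)=\Phi(\alpha(\tilde Z))=\Psi(\beta(\tilde Z))\in\mathcal P.$$
Thus $\mathrm{Im}\,\Phi\subseteq\mathcal P$, and Lemma 3 applies. □

### 5.2 From uniform testers to distribution-free testers

**Theorem 5.** *For a linear-invariant property $\mathcal P$ over any field, the following are equivalent:*

1. *For some $0<\epsilon<1$, $\mathcal P$ has a uniform tester whose complexity is bounded independently of the sides.*
2. *$\mathcal P$ is local.*
3. *$\mathcal P$ has a distribution-free tester of complexity $O(1/\epsilon)$.*

*Over a finite field all three always hold.*

*Proof.* Theorem 3 shows that condition 2 implies condition 3, which clearly implies condition 1. Over a finite field, condition 2 holds by Theorem 4(a).

It remains to show that, over an infinite field, a uniform tester of complexity $q\ge1$ forces $\mathcal P$ to be $q$-local. Suppose instead that $T\notin\mathcal P$ and $\mathrm{Res}_q(T)\subseteq\mathcal P$. After padding, $T$ has domain $[n_0]^k$. For large $n$, let each $A_i$ be an $n\times n_0$ Vandermonde matrix with distinct nodes, so that any $n_0$ of its rows are independent. Put $\tilde T=AT$. Then $T$ is a restriction of every subtensor of $\tilde T$ with all sides $n_0$. None of these subtensors is therefore in $\mathcal P$.

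Erdős [18] proved that, for fixed $k$, $n_0$ and $\gamma>0$ and for large $n$, every subset of $[n]^k$ of density at least $\gamma$ contains a box with all sides $n_0$. Apply this with $\gamma=1-\epsilon$ to the set where $\tilde T$ agrees with a member of $\mathcal P$. It follows that $\tilde T$ is $\epsilon$-far from $\mathcal P$ under the uniform distribution.

So the tester rejects $\tilde T$ with positive probability. There are finitely many boxes with sides at most $q$. For one of them, the tester rejects with positive probability while querying only inside it. The subtensor of $\tilde T$ on that box is a restriction of $T$ with sides at most $q$, so it lies in $\mathcal P$. Padding it with zeros gives a member of $\mathcal P$ on $[n]^k$ that is rejected with positive probability, a contradiction. □

### 5.3 Subtensors of the same rank

We now prove Conjecture 3.8 of [26].

**Theorem 6.** *For all $k$, $m$ and $\ell$ there is a constant $C$ such that the following holds over every field. For any tensors $T_1,\dots,T_m$ on $X$, there is a set $W\subseteq X$ of at most $C$ points such that, for every $\mathcal R$ and every linear combination $T_a=\sum_ja_jT_j$,*
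$$\mathcal R\text{-rank}(T_a[W])\ \ge\ \min\{\ell,\ \mathcal R\text{-rank}(T_a)\}.$$

*Proof.* By Theorem 4(c) there is an $N=N(k,\ell)$ such that, for every $\mathcal R$ and every $r<\ell$, having $\mathcal R$-rank at most $r$ is $N$-local. Apply Corollary 1 to the system $T=(T_1,\dots,T_m)$ with the constant function $N$. As in (4), we get $\mathrm{Res}_N(T)\subseteq\mathrm{Res}_N(T[W])$.

Restriction is linear, so $\mathrm{Res}_N(T_a)\subseteq\mathrm{Res}_N(T_a[W])$ for every $a$. If $T_a[W]$ has $\mathcal R$-rank $r<\ell$, then all members of $\mathrm{Res}_N(T_a)$ have $\mathcal R$-rank at most $r$. By locality, so does $T_a$. □

## 6 Properties Invariant Only under Maps of the Indices

Consider properties of 0/1 matrices that are closed under permuting, deleting and duplicating rows and columns. On square matrices, all of them have constant-query uniform testers [2]. The following proposition, in the spirit of the lower bounds of [21], shows that the analogue of Theorem 5 fails for them. Apart from the class of all matrices, only classes of bounded rank can have constant-query distribution-free testers.

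**Proposition 1.** *Let $\mathcal P$ be such a property. Suppose that it contains matrices of arbitrarily large rank and omits some $h\times h$ 0/1 matrix $H$. Then every distribution-free tester for $\mathcal P$, with $\epsilon=1/h^2$, has complexity $\Omega(\sqrt n)$ on $hn\times hn$ matrices.*

*Proof.* Every 0/1 matrix with sufficiently many distinct rows contains, up to permutations, an identity matrix, its complement, or a triangular matrix of ones, of any prescribed size [4]. So $\mathcal P$ contains one of these three families in full. Let $\alpha$ and $\beta$ be the entries above and below the diagonal in that family.

Every $n\times n$ matrix with $\alpha$ above the diagonal, $\beta$ below it and an arbitrary 0/1 diagonal is then in $\mathcal P$. Indeed, it is obtained from the family's member of size $2n$ by keeping a suitable row and column from each pair $\{2j-1,2j\}$.

Form an $n\times n$ array of $h\times h$ blocks, with $H$ in each diagonal block, $\alpha$ above and $\beta$ below. Let $D$ be uniform on the entries of the diagonal blocks. Each copy of $H$ must be changed, so this matrix is $(1/h^2,D)$-far from $\mathcal P$. Permute its rows and columns at random, and transport $D$ accordingly.

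Reveal the original position of a row or column when the tester first touches it. Each sample lies in a uniformly random diagonal block. Each new row or column named in a query is uniform among those not yet touched. So, with complexity $q$ and except with probability $O(q^2/n)$, the tester touches at most one row and one column of each diagonal block.

In that case the touched submatrix is in $\mathcal P$. Duplicating rows and columns extends it to a member of $\mathcal P$ that is consistent with all the answers, so the tester must accept. Hence $q=\Omega(\sqrt n)$. □
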